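# Convergence and optimal rate of parallel learning in neural trees

Claude

*Autonomous unpublished manuscript*

Abstract— **Martinez's neural tree learns an equiprobable quantization of its input space. Its convergence theorem covers level-by-level training, but not the on-line scheme in which all levels learn in parallel. We prove that the parallel scheme converges almost surely for every tree and every input distribution with atomless marginals. For a balanced tree with $N$ cells, bounded inputs and bounded marginal densities, the partition error after $n$ samples is at most $Nn^{-1/3}$ up to logarithmic factors. A matching lower bound holds even for adaptive learning rates. The worst-case entropy gap decays like $n^{-2/3}$ under parallel learning, whereas top-down learning attains $n^{-1}$, again up to logarithms.**

## I. Introduction

A partition into cells of equal probability gives a simple density estimate and a reference against which changes can be detected. Following earlier work on scalar quantizers [2], Martinez [1] proposed to learn such a partition with a binary tree of axis-parallel cuts, each driven by a Robbins–Monro quantile recursion [3]. Theorem 1 of [1] states that the entropy converges to its maximum for a continuous stationary density, provided that each level is trained with the upper levels frozen. It gives no rate. The algorithm actually used in [1] updates all levels in parallel, and its convergence is supported there by simulations and an informal argument.

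General results on coupled stochastic approximation do not supply the missing rate. Shen and Chen [4] and Huang *et al.* [5] obtain mean-square rates of about $1/n$ when all operators are strongly monotone, and $n^{-1/2}$ when one of them is exempted. For a tree, strong monotonicity means a positive lower bound on the density along each cut, which may fail at many nodes at once. The coupled quantile recursions of temporal-difference learning are known to converge [6], with finite-sample bounds for positive Lipschitz reward densities [7], but those proofs use the Bellman contraction. Finally, Aden-Ali *et al.* [8] show that each cell of an exact median $k$-$d$ tree gains and loses at most one point when a point is inserted. This static property does not control cuts that lag behind their ancestors.

Here, the parallel scheme is shown to converge (Theorem 1), and its worst-case rate is determined up to logarithms with no lower bound on the density (Theorems 2 and 3). That rate is polynomially slower than the one top-down learning can reach (Theorem 4). The main tool is an exact conservation law for the uncertainty passed from a node to its children, which prevents exponential growth with depth.

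Several ingredients are borrowed. Enclosing a state between two envelopes is the principle of interval observers [9], and the last-exit argument is Lindley's [10]. Our noise condition is of Kushner–Clark type [11], and learning rates $o(1/\ln t)$ appear in [12], [6]. The lower bound uses a perturbed Lyapunov function [11] and a two-point argument [13]. It exploits the rectification of one recursion's noise into a bias of another, an effect exhibited for two-timescale recursions in [14], [15].

## II. Architecture definition and error measures

Fix a binary tree with $N\ge2$ leaves. Each internal node $i$ has two children, an axis $j=j(i)$ and a weight $w_i$. The cell of the root is $\mathbb R^k$. If node $i$ has cell $C_i(\mathbf w)$, its children have cells

$$L(i)=C_i(\mathbf w)\cap\{x_j<w_i\},\qquad R(i)=C_i(\mathbf w)\cap\{x_j\ge w_i\}.$$

The leaf cells are $S_1(\mathbf w),\dots,S_N(\mathbf w)$. All cells are boxes, that is, products of intervals.

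Let $m_v$ be the number of leaves in the subtree of node $v$. Let $a_i$ and $b_i$ be the numbers of leaves in the left and right subtrees of $i$, and put

$$\alpha_i=\frac{a_i}{m_i},\qquad s_i=\frac{a_ib_i}{m_i},\qquad \Lambda=\sum_{i\text{ internal}}m_i .$$

Then $\frac12\le s_i\le\min(a_i,b_i)$ and $N\le\Lambda\le N^2$. A tree is balanced if $a_i=b_i$ for all $i$, in which case $\Lambda=N\log_2N$.

The input law $P$ is always assumed to have atomless one-dimensional marginals. By the intermediate value theorem, applied from the root down, there are weights $\mathbf w^\star$ whose cells satisfy $P(C_v^\star)=m_v/N$. These cells are unique up to null sets, since two cuts of the same cell give nested halves. The *partition error* and the *entropy gap* (in nats) are

$$D(\mathbf w)=\sum_{l}P\big(S_l^\star\setminus S_l(\mathbf w)\big),\qquad G(\mathbf w)=\ln N+\sum_l p_l\ln p_l ,$$

where $p_l=P(S_l(\mathbf w))$. Thus $D$ is the probability that an input reaches the wrong leaf. The positive parts of the numbers $p_l-1/N$ have the same sum as the negative parts, and this sum is at most $D$. With $\ln y\le y-1$, this gives

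$$G\le N\sum_l(p_l-1/N)^2\le 2ND^2. \tag{1}$$

For the rates we use the class $\mathcal P(M,B)$ of laws on $[0,B]^k$ whose one-dimensional marginals have densities at most $M$. Necessarily $MB\ge1$.

## III. Learning

Given the input $\mathbf x(t)$, $t\ge0$, the rule of [1] is

$$w_i(t+1)-w_i(t)=\eta(t)\left(\frac{\mathbb 1_{R(i)}}{b_i}-\frac{\mathbb 1_{L(i)}}{a_i}\right)=\frac{\eta(t)}{s_i}\Big(\alpha_i\mathbb 1_{R(i)}-(1-\alpha_i)\mathbb 1_{L(i)}\Big), \tag{2}$$

with the indicators evaluated at $\mathbf x(t)$. In *parallel learning*, all nodes apply (2) at every step with a common rate $\eta(t)\ge0$.

The cell of a node moves while the node learns. We therefore enclose it between two fixed boxes. Fix $0<\varepsilon<1/(4N)$. Working from the root down, we construct *brackets* $C_v^-\subset C_v^\star\subset C_v^+$, of width $e_v=P(C_v^+\setminus C_v^-)$. At the root, $C^\pm=\mathbb R^k$. A bracketed node is *open* if it is internal and $e_v\le1/N$. Otherwise it is *terminal*, and the construction stops there.

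For an open node $i$, define

$$f_i^\pm(\mathbf x,z)=\alpha_i\mathbb 1\{\mathbf x\in C_i^\pm,\ x_j\ge z\}-(1-\alpha_i)\mathbb 1\{\mathbf x\in C_i^\mp,\ x_j<z\}$$

and $F_i^\pm(z)=\int f_i^\pm(\mathbf x,z)\,dP$. Both $F_i^\pm$ are continuous and nonincreasing, and $F_i^-(w_i^\star)\le0\le F_i^+(w_i^\star)$. Since $P(C_i^-)\ge(m_i-1)/N$ and $\alpha_i,1-\alpha_i\ge1/m_i$, we have $F_i^+(+\infty)\le-1/(2N)$ and $F_i^-(-\infty)\ge1/(2N)$. Hence we can choose

$$w_i^-<z_i^-<w_i^\star<z_i^+<w_i^+,\qquad F_i^\pm(z_i^\pm)=\mp\varepsilon,\qquad F_i^\pm(w_i^\pm)=\mp2\varepsilon. \tag{3}$$

The left and right children of $i$ receive the brackets

$$L^\pm=C_i^\pm\cap\{x_j<w_i^\pm\},\qquad R^\pm=C_i^\pm\cap\{x_j\ge w_i^\mp\}.$$

An open node is called *trapped* when $w_i^-\le w_i\le w_i^+$. By induction, if all proper ancestors of a bracketed node $v$ are trapped, then $C_v^-\subset C_v(\mathbf w)\subset C_v^+$.

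One child may have a wider bracket than its parent. On average, however, the width grows only additively.

*Lemma 1 (conservation law):* The widths $e_L,e_R$ at the children of an open node $i$ satisfy

$$\alpha_ie_L+(1-\alpha_i)e_R=e_i+4\varepsilon. \tag{4}$$

If all open nodes are trapped, then $D(\mathbf w)\le4\Lambda\varepsilon$.

*Proof:* See Appendix A.

Now put

$$d_i^\pm(t)=\pm\big(w_i(t)-z_i^\pm\big),\qquad \xi_i^\pm(t)=\pm f_i^\pm(\mathbf x(t),z_i^\pm).$$

Each $\xi_i^\pm(t)$ is a fixed function of the current input, with mean $-\varepsilon$ under $P$. It does not depend on the current weights.

*Lemma 2:* Let $i$ be open, and suppose that its proper ancestors are trapped for $T\le t<n$. For either sign and any input sequence,

$$d_i^\pm(n)\le\frac{U}{s_i}+\max\Big\{d_i^\pm(T)-\frac{\varepsilon}{2s_i}\sum_{t=T}^{n-1}\eta(t),\ \max_{T\le t<n}\eta(t)\Big\}, \tag{5}$$

where $U=\max_{T\le r\le n}\sum_{t=r}^{n-1}\eta(t)\big(\xi_i^\pm(t)+\varepsilon/2\big)$.

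*Proof:* See Appendix B.

*Theorem 1:* Let $P$ have atomless marginals, and let the learning rates be deterministic with $\sum\eta(t)=\infty$. Assume one of the following:

(a) the inputs are i.i.d. with law $P$, and either $\sum\eta(t)^2<\infty$ or $\eta(t)\ln t\to0$;

(b) the inputs are stationary and ergodic with marginal law $P$, $\eta(t)$ is nonincreasing, and $t\eta(t)$ is bounded.

Then almost surely, for all initial weights, parallel learning satisfies $D(\mathbf w(t))\to0$ and $G(\mathbf w(t))\to0$.

*Proof:* Fix $\varepsilon$. Appendix C shows that, almost surely, each of the finitely many sequences $\xi=\xi_i^\pm$ satisfies

$$\lim_{T\to\infty}\ \sup_{T\le r\le n}\ \sum_{t=r}^{n-1}\eta(t)\big(\xi(t)+\varepsilon/2\big)=0, \tag{6}$$

the supremum being over both $r$ and $n$. Suppose that the proper ancestors of an open node $i$ are trapped from some time on. This is vacuous for the root. In (5), let $n\to\infty$ and then $T\to\infty$. Since $\sum\eta(t)=\infty$ and $\eta(t)\to0$, we obtain $\limsup d_i^\pm(n)\le0$. By the strict inequalities in (3), node $i$ is also trapped from some time on.

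By induction, all open nodes are eventually trapped, so $\limsup D\le4\Lambda\varepsilon$ by Lemma 1. Let $\varepsilon\to0$ along a sequence and apply (1). □

There are finitely many trees for given $N$ and $k$. Theorem 1 therefore also covers the data-dependent initializations of [1].

## IV. Finite-sample results

### A. Density estimation - Rate of convergence

Let $P_t$ be the conditional law of $\mathbf x(t)$ given the past, and let $\mathbf E_t$ be the corresponding expectation.

*Theorem 2:* Let $P\in\mathcal P(M,B)$, $n\ge1$, $0<\delta<1$, $\varepsilon>0$ and $\ell=\ln(2Nn/\delta)$. Suppose that the inputs lie in $[0,B]^k$ and that $|P_t(A)-P(A)|\le\varepsilon/4$ for all boxes $A$ and all $t<n$. Run parallel learning on any tree with a constant rate

$$0<\eta\le\frac{N\varepsilon^2}{13M\ell}$$

and initial weights in $[-\eta,B+\eta]$. Then, with probability at least $1-\delta$,

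$$D(\mathbf w(t))\le4\Lambda\varepsilon\qquad\text{whenever}\qquad \frac{5NB}{\eta\varepsilon}\le t\le n .$$

*Proof:* See Appendix D.

For i.i.d. inputs, take $\varepsilon=(65MB\ell/n)^{1/3}$ and the largest permitted $\eta$. The waiting time then equals $n$. With (1) we obtain, with probability at least $1-\delta$,

$$D(\mathbf w(n))\le17\Lambda\Big(\frac{MB\ell}{n}\Big)^{1/3},\qquad G(\mathbf w(n))\le578N\Lambda^2\Big(\frac{MB\ell}{n}\Big)^{2/3}. \tag{7}$$

These bounds do not involve the dimension, and they are polynomial in $N$ however unbalanced the tree is.

To show that they cannot be improved by tuning, call a *policy* any rule that chooses $\eta(t)$ from $t$ and the indices of the leaves reached by the previous inputs. A policy may know $n$, $M$, $B$ and the initial weights. This includes all deterministic schedules and all rates computed from past weights.

*Theorem 3:* There is an absolute constant $c>0$ with the following property. Let $k\ge3$, let $N\ge8$ be a power of two, and let $MB\ge32$ and $n\ge N^3MB$. There are a balanced tree with $N$ leaves and initial weights in $[0,B]$ such that, for every policy with

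$$0\le\eta(t)\le\frac{cNB}{\ln^2(3n)}, \tag{8}$$

parallel learning on i.i.d. inputs from some $P\in\mathcal P(M,B)$ gives, with probability at least $1/3$,

$$D(\mathbf w(n))\ge cN\Big(\frac{MB}{n}\Big)^{1/3}\quad\text{and}\quad G(\mathbf w(n))\ge c\Big(\frac{MB}{n}\Big)^{2/3}.$$

*Proof:* See Appendix E.

Condition (8) only excludes steps of the root that come within a squared logarithm of the whole input range. The rate used in (7) is at most $2NBn^{-2/3}$, so it satisfies (8) once $n$ exceeds an absolute constant. For balanced trees, $N(MB/n)^{1/3}$ is therefore the optimal worst-case partition error, in all of $N$, $M$, $B$ and $n$, up to logarithmic factors.

### B. Novelty detection - Time-varying distributions

With a constant rate and inputs in $[0,B]^k$, the weights never leave $[-\eta,B+\eta]$. Theorem 2 can thus be applied from any fixed time. After an abrupt change to i.i.d. inputs from a new law in $\mathcal P(M,B)$, it guarantees recovery within $5NB/(\eta\varepsilon)$ steps, with no re-initialization.

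Slow drift is also covered. Let the inputs be independent, with laws in $\mathcal P(M,B)$ whose box probabilities change by at most $\omega$ per step. Apply Theorem 2 to the last $n$ inputs, taking $P$ to be the current law. Then (7) holds as long as $4n\omega\le(65MB\ell/n)^{1/3}$. For small $\omega$, the largest such window gives a tracking error of order $\Lambda(MB\ell\omega)^{1/4}$.

### C. The cost of parallel learning

The obstruction in Theorem 3 comes from the common learning rate. A large rate makes the parent fluctuate, which biases the child, while a small rate leaves the child unable to travel. Top-down learning escapes this conflict if it uses the familiar step-halving schedule (see, e.g., [16]).

*Theorem 4:* Consider a balanced tree, initial weights in $[0,B]$ and i.i.d. inputs from $P\in\mathcal P(M,B)$. For an integer $\tau\ge1$ and $0<\delta<1$, put $J=1+\lceil\log_2(MB\tau)\rceil$ and $n=J\tau\log_2N$, and let $\ell\ge\ln(2Nn/\delta)$. Train the levels one after another from the root. Give each level $J$ phases of $\tau$ fresh inputs, with rate $\eta=a_i2^{-r}B/\ell$ in phase $r=0,\dots,J-1$. Then $G(\mathbf w(n))\le81N\ell/\tau$ with probability at least $1-\delta$.

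*Proof:* See Appendix F.

This entropy gap is $N/n$ up to logarithms. Taking $\ell$ to be a large multiple of $\ln^2(3n)$ makes these rates satisfy (8) too, so the separation from parallel learning is not caused by that condition.

## V. Conclusion

The convergence theorem of [1] has been extended to parallel learning, under weaker assumptions on the inputs and the learning rate. The worst-case exponents of the parallel scheme are $1/3$ for the partition error and $2/3$ for the entropy gap, and they do not deteriorate with depth. For balanced trees, the dependence of the partition error on $N$ is also optimal up to logarithms. We have not determined the exact logarithmic factors, the best power of $N$ in the entropy bound, or whether the factor $\Lambda$ is needed for very unbalanced trees.

## Appendix

We use Ville's maximal inequality for nonnegative supermartingales in the following form. If $\zeta(t)$ is determined by the inputs up to time $t$, $\lambda>0$, and $\mathbf E_te^{\lambda\zeta(t)}\le1$ for $r\le t<n\le\infty$, then

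$$\Pr\Big(\sup_{r\le r'<n}\sum_{t=r}^{r'}\zeta(t)>\theta\Big)\le e^{-\lambda\theta}. \tag{9}$$

We also use $e^y\le1+y+y^2$ for $|y|\le1$.

### A. Proof of Lemma 1

Omit the index $i$. The equations $F^\pm(w^\pm)=\mp2\varepsilon$ read

$$-2\varepsilon=\alpha\,[P(C^+)-P(L^+)]-(1-\alpha)[P(C^-)-P(R^-)],$$

$$2\varepsilon=\alpha\,[P(C^-)-P(L^-)]-(1-\alpha)[P(C^+)-P(R^+)].$$

Subtracting gives $4\varepsilon=\alpha(e_L-e)+(1-\alpha)(e_R-e)$, which is (4).

Multiply (4) by $m_i$ and sum over the open nodes. The sum telescopes and the root has width zero, so

$$\sum_{v\text{ terminal}}m_ve_v=4\varepsilon\sum_{i\text{ open}}m_i\le4\Lambda\varepsilon .$$

Every leaf lies in the subtree of exactly one terminal node $v$. If $v$ is itself a leaf, both $C_v^\star$ and $C_v(\mathbf w)$ lie within its bracket, so it contributes at most $e_v$ to $D$. Otherwise $e_v>1/N$, and its leaves contribute at most $P(C_v^\star)=m_v/N\le m_ve_v$. Hence $D\le\sum_v m_ve_v$. □

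### B. Proof of Lemma 2

For $T\le t<n$, the cell of $i$ lies between $C_i^-$ and $C_i^+$. If $w_i(t)\ge z_i^+$, then

$$R(i)\subset C_i^+\cap\{x_j\ge z_i^+\},\qquad L(i)\supset C_i^-\cap\{x_j<z_i^+\}.$$

If $w_i(t)\le z_i^-$, then

$$R(i)\supset C_i^-\cap\{x_j\ge z_i^-\},\qquad L(i)\subset C_i^+\cap\{x_j<z_i^-\}.$$

By (2), for either sign, $d(t)\ge0$ therefore implies $d(t+1)\le d(t)+\eta(t)\xi(t)/s_i$.

If $d(t)\ge0$ throughout $[T,n)$, summing from $T$ gives (5) with the first term of the maximum. Otherwise let $r$ be the last time in $[T,n)$ with $d(r)<0$. A weight moves by at most $\eta(r)$ at time $r$, so $d(r+1)\le\eta(r)$. Summing from $r+1$ gives (5) with the second term. □

### C. Proof of the noise condition (6)

In case (a) with $\sum\eta(t)^2<\infty$, the martingale $\sum\eta(t)(\xi(t)+\varepsilon)$ is bounded in $L^2$. It converges almost surely, and (6) follows.

In case (a) with $\eta(t)\ln t\to0$, put $\bar\eta(r)=\sup_{t\ge r}\eta(t)$ and $\lambda=4\varepsilon/\bar\eta(r)$. Since $\xi(t)$ ranges in an interval of length one, Hoeffding's lemma gives, for $t\ge r$,

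$$\mathbf E_te^{\lambda\eta(t)(\xi(t)+\varepsilon/2)}\le\exp\big(-\lambda\eta(t)\varepsilon/2+\lambda^2\eta(t)^2/8\big)\le1 .$$

By (9), some sum starting at $r$ exceeds $\theta>0$ with probability at most $e^{-4\varepsilon\theta/\bar\eta(r)}$. This is summable in $r$ because $\bar\eta(r)\ln r\to0$. The Borel–Cantelli lemma gives (6).

In case (b), the ergodic theorem gives $Z(t)=\sum_{t'\le t}(\xi(t')+\varepsilon)=o(t)$ almost surely. Let $0<\theta\le\varepsilon/2$, and take $r$ so large that $|Z(t)|\le\theta t$ for $t\ge r-1$. Summation by parts yields

$$\begin{aligned}\sum_{t=r}^n\eta(t)(\xi(t)+\varepsilon)&=\eta(n)Z(n)-\eta(r)Z(r-1)+\sum_{t=r}^{n-1}\big(\eta(t)-\eta(t+1)\big)Z(t)\\&\le\theta\sum_{t=r}^n\eta(t)+2\theta(r-1)\eta(r).\end{aligned}$$

For large $T$, the supremum in (6) is thus at most $2\theta\sup_tt\eta(t)$. Since $\theta$ is arbitrary, (6) holds. □

### D. Proof of Theorem 2

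We may assume $\varepsilon<1/(4N)$, since otherwise $4\Lambda\varepsilon\ge1$. Fix an open node and a sign, and omit them from the notation.

*Noise.* The hypothesis on $P_t$ gives $-5\varepsilon/4\le\mathbf E_t\xi\le-3\varepsilon/4$. The function $f$ takes only the values $\alpha$, $0$ and $\alpha-1$, so

$$f^2=\alpha(1-\alpha)\mathbb 1\{f\ne0\}+(2\alpha-1)f .$$

It vanishes outside $C^+$, and $P_t(C^+)\le(m+1)/N+\varepsilon/4\le2m/N$. Since $\alpha(1-\alpha)m=s\ge1/2$,

$$\mathbf E_t\xi^2\le2s/N+5\varepsilon/4\le3s/N .$$

With $\lambda=N\varepsilon/(12s)\le1$, it follows that

$$\mathbf E_te^{\lambda\xi}\le1-\tfrac34\lambda\varepsilon+3\lambda^2s/N=1-\tfrac12\lambda\varepsilon\le e^{-\lambda\varepsilon/2}.$$

Apply (9) to $\xi+\varepsilon/2$ with $\theta=\ell/\lambda$. Take a union bound over at most $2N$ sequences and $n$ starting times. With probability at least $1-\delta$, every quantity $U$ in Lemma 2, up to time $n$, is at most $\eta\ell/\lambda$. On this event,

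$$\frac Us+\eta\le\frac{12\eta\ell}{N\varepsilon}+\eta\le\frac{13\eta\ell}{N\varepsilon}\le\frac\varepsilon M\le|w^\pm-z^\pm|. \tag{10}$$

The last inequality follows from (3), because $F^\pm$ is $M$-Lipschitz. We also have $\eta\le\varepsilon/M\le B$.

*Waiting time.* A weight above $B$ cannot increase, and a weight at or below $0$ cannot decrease. All weights therefore stay in $[-\eta,B+\eta]$. Since $w_i^\star\in[0,B]$, we have $d_i^\pm(t)\le2B$ at all times.

Suppose that the proper ancestors of $i$ are trapped on $[T,n]$. By (5) and (10), node $i$ is trapped on $[T+\tau_i,n]$, where

$$\tau_i=\Big\lceil\frac{4Bs_i}{\eta\varepsilon}\Big\rceil\le\frac{5Bs_i}{\eta\varepsilon}.$$

Along a path from the root to a leaf, $s_i$ is at most the number of leaves of the subtree that leaves the path at $i$. These subtrees are disjoint, so the $s_i$ on the path sum to less than $N$. All open nodes are thus trapped from time $5NB/(\eta\varepsilon)$ to time $n$, and Lemma 1 applies. □

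### E. Proof of Theorem 3

Rescaling preserves $MB$ and $\eta/B$, so we may work on $[-1,1]^k$ with $B=2$ and $M\ge16$. Put

$$\rho=\frac1{32}\Big(\frac Mn\Big)^{1/3}\le\frac1{32N},\qquad K=144\ln(3n),\qquad\gamma=\gamma(t)=\frac{2\eta(t)}N .$$

For small enough $c$, (8) implies $\gamma\le\bar\gamma:=1/(64K^2)$.

*Construction.* The root cuts axis 1 and has weight $u$. Its left child cuts axis 2 and has weight $y$. In the left subtree of that child, which has $N/4$ leaves, all nodes cut axis 3. All other nodes cut axis 1. Initially $y=-1/2$, and every other weight is $0$. With $\operatorname{sgn}0=1$, rule (2) gives the increments

$$\Delta u=\gamma\operatorname{sgn}(x_1-u),\qquad\Delta y=2\gamma\,\mathbb 1\{x_1<u\}\operatorname{sgn}(x_2-y).$$

Define two laws $P^0$ and $P^1$ as follows.

- The coordinate $x_1$ is uniform on $[-\frac1{2M},\frac1{2M}]$.
- Given $x_1\ge0$, $x_2$ is uniform on $[-1,-\frac12)$. Given $x_1<0$, it has density $\rho$ on $[-\frac12,\frac12]$ and $1-\rho$ on the rest of $[-1,1]$.
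- Let $A=\{x_1<0,\ -\frac14\le x_2<0\}$, which has probability $\rho/8$. Off $A$, $x_3$ is uniform on $[-\frac12,\frac12]$. On $A$, it is uniform on $[-1,-\frac12)$ under $P^0$ and on $(\frac12,1]$ under $P^1$.
- Any further coordinates are independent and uniform on $[-1,1]$.

All marginal densities are at most $M$, and $u^\star=y^\star=0$ for both laws. We first show that, under $P^0$, the event

$$\mathcal E=\{y(t)<-\tfrac14\text{ for all }t\le n\}$$

has probability at least $2/3$.

*Fluctuations of the root.* Let $q=P^0(x_1<u)-\frac12$, which is $Mu$ clipped to $[-\frac12,\frac12]$. The root moves up with probability $\frac12-q$. For $h>0$, define $\chi_h$ by $\chi_h(0)=\chi_h'(0)=0$ and $\chi_h''=\mathbb 1_{[-h,h]}/(8h)$. Then $|\chi_h'|\le1/8$. Put

$$W_h=\mathbf E_t\Delta\chi_h(u)+\gamma|q|/2,\qquad g=\max(h,\gamma).$$

We claim that

$$W_h\ge\min\Big\{\frac{\gamma^2}{64g},\ \frac{\gamma Mh}8\Big\}. \tag{11}$$

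Indeed, $\mathbf E_t\Delta\chi_h=\Gamma/2-q\,[\chi_h(u+\gamma)-\chi_h(u-\gamma)]$, where

$$\Gamma=\chi_h(u+\gamma)+\chi_h(u-\gamma)-2\chi_h(u)=\frac1{8h}\int_{-h}^h(\gamma-|v-u|)_+\,dv .$$

Hence $W_h\ge\Gamma/2+\gamma|q|/4$. By symmetry, assume $u\ge0$.

If $u\le g/2$, restrict the integral to $[u-\gamma,u]$ when $\gamma\le h$, and to $[0,h/2]$ when $\gamma>h$. In both cases $\Gamma\ge\gamma^2/(32g)$. If $u>g/2$, then $|q|\ge\frac12\min(1,Mh)$, so $\gamma|q|/4\ge\min(\gamma/8,\gamma Mh/8)$. This proves (11).

We apply (11) at two scales. For $h_1=8\rho/M$, the second term equals $\gamma\rho$. Since $64\rho\le1$, the first term is at least $\gamma\rho$ whenever $\gamma\ge64\rho h_1$. For smaller $\gamma$, we have $\gamma\rho\le64\rho^2h_1=1/(64n)$.

For $h_2=1/(64K)\ge\bar\gamma$, the first term equals $K\gamma^2$, and the second is at least $\gamma/(32K)\ge K\gamma^2$. Thus

$$W_{h_1}\ge\gamma\rho-\frac1{64n},\qquad W_{h_2}\ge K\gamma^2 . \tag{12}$$

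*The child is held back.* Let $\varphi(u)=u/2+\chi_{h_1}(u)+\chi_{h_2}(u)$, which is $\frac34$-Lipschitz, and set

$$\zeta(t)=2\gamma\,\mathbb 1\{x_1<u\}\operatorname{sgn}(x_2+\tfrac12)-\Delta\varphi(u).$$

Then $|\zeta|\le3\gamma$, and $\Delta y\le\zeta+\Delta\varphi(u)$ whenever $y\ge-\frac12$. The first term of $\zeta$ has conditional mean at most $\gamma\rho-2\gamma q_+$, while $\mathbf E_t\Delta u=-2\gamma q$. Since $2q_+-q=|q|$, (12) gives

$$\mathbf E_t\zeta\le\gamma\rho-W_{h_1}-W_{h_2}\le\frac1{64n}-K\gamma^2 .$$

Take $\lambda=K/9=16\ln(3n)$. Then $\lambda|\zeta|\le1$, and

$$\mathbf E_te^{\lambda\zeta}\le1+\frac\lambda{64n}-\lambda K\gamma^2+9\lambda^2\gamma^2\le e^{\lambda/(64n)}.$$

Apply (9) to $\zeta-1/(64n)$ with $\theta=1/16$, at each of the $n$ starting times. With probability at least $2/3$, every sum of consecutive terms $\zeta(t)$, $t<n$, is at most $5/64$.

Moreover, $|u|\le1/(2M)+\bar\gamma$ at all times, so $\varphi(u)$ varies by at most $\frac34(\frac1{16}+2\bar\gamma)$. Sum the increments of $y$ that follow its last step from below $-\frac12$, or all its increments if there is no such step. For every $t\le n$ this gives

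$$y(t)\le-\tfrac12+2\bar\gamma+\tfrac5{64}+\tfrac34\big(\tfrac1{16}+2\bar\gamma\big)<-\tfrac14 .$$

Hence $\Pr(\mathcal E)\ge2/3$.

*Partition error.* Couple the runs under $P^0$ and $P^1$ so that their inputs differ only in $x_3$, and only on $A$. While $y<-\frac14$, no input in $A$ reaches a node that cuts axis 3. By induction on $t$, the two runs have the same winning leaves, rates and weights on $\mathcal E$.

The two laws agree on $Q=\{x_1<0,\ x_2<-\frac14\}$. Order the $N/4$ leftmost target cells along axis 3. Under $P^1$, the part of $Q$ below the $r$th boundary has probability $r/N$. Under $P^0$, it has probability $r/N-\rho/8$.

As $\rho/8<1/N$, there are $N/4-1\ge N/8$ disjoint slabs of $Q$, each of probability $\rho/8$, which the two targets assign to different leaves. Any partition errs against at least one target at each point of these slabs. The two partition errors therefore satisfy $D^0+D^1\ge N\rho/64$. For one of the two laws, the event $\mathcal E\cap\{D(\mathbf w(n))\ge N\rho/128\}$ thus has probability at least $1/3$.

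*Entropy gap.* On $\mathcal E$, under either law, the left half of the leaves carries probability $\frac12+q$ at time $n$. The leftmost quarter carries at most $\frac14-\rho/8+q_+$. The total variation distance $V$ between $(p_l)$ and the uniform law is therefore at least $\max(q_+,\rho/8-q_+)\ge\rho/16$. Pinsker's inequality $G\ge2V^2$ [13] gives $G\ge\rho^2/128$. Substituting the value of $\rho$ proves both bounds. □

### F. Proof of Theorem 4

For a node $i$ with frozen cell $C$, put $\pi_i=P(C)$ and $F_i(z)=\int_C\operatorname{sgn}(x_j-z)\,dP$. The chain rule for entropy and $\ln y\le y-1$ give

$$G\le\sum_{i:\,\pi_i>0}F_i(w_i)^2/\pi_i .$$

It suffices to show that, conditionally on the upper levels, each term is at most $81\ell/\tau$ with probability at least $1-\delta/N$. Omit the index $i$. If $\pi\le64\ell/\tau$, this follows from $|F|\le\pi$.

Otherwise put $\varepsilon=8\sqrt{\pi\ell/\tau}$, so that $\varepsilon<\pi$ and $\varepsilon\tau>64\ell$. Choose $z^\pm\in[0,B]$ with $F(z^\pm)=\mp\varepsilon$. Let $d^\pm=\pm(w-z^\pm)$ and $\xi^\pm=\pm\mathbb 1_C\operatorname{sgn}(x_j-z^\pm)$.

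Each $\xi^\pm$ has mean $-\varepsilon$ and second moment $\pi$. With $\lambda=\varepsilon/(2\pi)$, we get $\mathbf E\,e^{\lambda(\xi^\pm+\varepsilon/2)}\le1$. By (9), except with probability at most $2ne^{-\ell}\le\delta/N$, all sums of consecutive terms $\xi^\pm+\varepsilon/2$ are at most $\ell/\lambda=\varepsilon\tau/32$.

In phase $r$ the weight moves by steps of size $\gamma=2^{-r}B/\ell$. The argument of Appendix B gives, for either sign,

$$d_{\rm end}\le\gamma\varepsilon\tau/32+\max\{d_{\rm start}-\gamma\varepsilon\tau/2,\ \gamma\}.$$

Thus $d_{\rm start}\le\gamma\varepsilon\tau/2$ implies $d_{\rm end}\le\gamma\varepsilon\tau/16$. The hypothesis holds in phase $0$ because $d_{\rm start}\le B$, and the conclusion of each phase implies the hypothesis of the next.

In the last phase $\gamma\le1/(M\tau)$, so finally $d^\pm\le\varepsilon/(16M)$. Since $F$ is nonincreasing and $2M$-Lipschitz, $|F(w)|\le9\varepsilon/8$. Hence $F(w)^2/\pi\le81\ell/\tau$. □
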